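\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Smooth sets without Lipschitz smooth representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed epi-Lipschitzian subset $M$ of a Banach space can be represented as $\{f\le 0\}$, where $f$ is Lipschitz and has no Clarke critical point on the boundary of $M$. We show that a smooth boundary does not allow one to make this $f$ Fr\'echet differentiable. Every non-Asplund Banach space contains a closed set with real analytic boundary which is not the sublevel set of any uniformly continuous, Fr\'echet differentiable function. In separable spaces, for $1\le k\le\infty$, we determine what remains true. Every closed set with $C^k$ boundary has a $C^k$ representation, with no smoothness assumption on the space. All these sets have Lipschitz $C^k$ representations if and only if the space has a Lipschitz $C^k$ bump function. Finally, a closed subset of $c_0(\omega_1)$ with real analytic boundary may have no real analytic representation.
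\end{abstract}
\maketitle

\section{Introduction and results}

The smoothness of a closed subset $M$ of a real Banach space $E$ is a local property, expressed by one inequality near each boundary point. Below, derivatives are taken in the Fr\'echet sense, $C^\omega$ means real analytic, and $B(x,r)$ is an open ball.

\begin{definition}\label{d1}
Let $k\in\{1,2,\dots,\infty,\omega\}$. A closed set $M\subset E$ has $C^k$ boundary if every $p\in\bd M$ has an open neighborhood $U$ and a $C^k$ function $g:U\to\R$ such that
$$M\cap U=\{x\in U\mid g(x)\le0\},\qquad Dg(p)\ne0 .$$
A vector $v$ is transversal at $p$ if it lies outside the tangent hyperplane $\ker Dg(p)$.
\end{definition}

By the implicit function theorem, such a set is locally the epigraph of a $C^k$ function. In particular it is epi-Lipschitzian. Czarnecki and Gudovich \cite{CG} prove that a closed set $M$ is epi-Lipschitzian if and only if it has a \emph{representation}, by which we mean a locally Lipschitz function $f:E\to\R$ with
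\begin{eqnarray*}
(rep)&&M=\{x\mid f(x)\le0\},\\
(nd)&&0\notin\partial f(x)\ \mbox{ for all }x\in\bd M .
\end{eqnarray*}
Here $\partial f$ is Clarke's generalized gradient, so that $(nd)$ reads $Df(x)\neq0$ when $f$ is $C^1$. Their theorem holds in every Banach space. Moreover $f$ can be taken globally Lipschitz, because the signed distance $\Delta_M=d_M-d_{E\setminus M}$ is a representation when $M\neq\emptyset,E$ \cite[Proposition 3.10]{CK}.

We ask how much of this survives if $f$ is required to share the smoothness of $M$. Our first result is a counterexample. Recall that $E$ is an Asplund space if all its separable subspaces have separable duals. The spaces $\ell_1$, $\ell_\infty$, $L_1[0,1]$ and $C[0,1]$ are not Asplund.

\begin{theorem}[counterexample]\label{t1}
Every Banach space $E$ which is not Asplund contains a closed set $M$ with real analytic boundary such that:\\
(a) $M$ has a Lipschitz representation, and $M$ has a $C^\infty$ representation;\\
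(b) no Fr\'echet differentiable function satisfying $(rep)$ is uniformly continuous.

If $E$ is also separable, $M$ can be chosen so that a Fr\'echet differentiable function satisfying $(rep)$ is not uniformly continuous on any ball of radius one.
\end{theorem}

In the last case the derivative is unbounded on every ball of radius one. Note that (b) does not involve $(nd)$.

A \emph{bump} is a nonzero real function with bounded support. The spaces of Theorem~\ref{t1} have no Fr\'echet differentiable bump, so local inequalities cannot be glued by smooth partitions of unity. One might therefore expect that smooth representations can fail to exist altogether. In separable spaces this never happens.

\begin{theorem}[smooth representation]\label{t2}
Let $1\le k\le\infty$ and let $M$ be a closed subset of a separable Banach space $E$. The following are equivalent:\\
(i) $M$ has $C^k$ boundary;\\
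(ii) $M$ has a $C^k$ representation.

The implication $(i)\Rightarrow(ii)$ holds in an arbitrary Banach space, provided that some countable set of vectors contains a transversal vector at each point of $\bd M$.
\end{theorem}

The representation is given by an explicit formula, (\ref{e2}) below, which does not depend on $k$. Combining the two constructions, we find exactly when smoothness and a global Lipschitz bound are compatible.

\begin{theorem}[Lipschitz smooth representation]\label{t3}
Every separable Banach space $E\ne\{0\}$ contains a closed set $M_E$ with real analytic boundary such that, for each $1\le k\le\infty$, the following are equivalent:\\
(i) every closed subset of $E$ with $C^k$ boundary has a Lipschitz $C^k$ representation;\\
(ii) $M_E$ has a Lipschitz $C^k$ representation;\\
(iii) $E$ has a Lipschitz $C^k$ bump.
\end{theorem}

\begin{remark}
Let $1\le p<\infty$, where $p$ is not an even integer. The norm of $\ell_p$ is $C^k$ away from the origin for $k<p$, and $\ell_p$ has no $C^k$ bump for $k\ge p$ (see \cite{BF} and \cite[Chapter V]{DGZ}). Thus $M_{\ell_p}$ has a $C^\infty$ representation, but it has a Lipschitz $C^k$ representation exactly when $k<p$.
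\end{remark}

The last assertion of Theorem~\ref{t2} does not extend to $k=\omega$, even if one direction suffices.

\begin{theorem}[analytic counterexample]\label{t4}
The space $c_0(\omega_1)$ contains a closed set $M$ with real analytic boundary such that one vector is transversal at all points of $\bd M$, and no real analytic function satisfies $(rep)$.
\end{theorem}

\begin{remark}
In $\R^n$, Cornet and Czarnecki \cite{CC} represent epi-Lipschitzian sets by functions which are smooth off the boundary. In infinite dimension, Czarnecki and Thibault \cite{CT} extend the Lipschitz theory to normed spaces, and Jourani and S\`ene \cite{JS} characterize strict Hadamard differentiability of the boundary at a point.

Theorem~\ref{t2} is classical when $E$ has $C^k$ partitions of unity, which for separable $E$ amounts to having a $C^k$ bump \cite{BF}. The closest results known to us without this assumption are the following. Atkin \cite{At} extends smooth functions in separable spaces, assuming that their germs extend to the whole space; see \cite{BR} on this hypothesis. Patyi and Simon \cite{PS} solve the real analytic gluing problem in spaces with an unconditional basis. Theorem~\ref{t2} needs neither extension of germs nor a basis.
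\end{remark}

\begin{remark}
Several ingredients have precedents. Replacing bumps by functions of finitely many functionals, chosen by separation from convex sets, is in the spirit of \cite{At}. Convolution along a compact cube is a standard way to make Lipschitz functions G\^ateaux smooth \cite[Chapter 7]{HJ}. Smoothing at a scale proportional to the distance from the boundary is the idea behind Lieberman's regularized distance in $\R^n$ \cite{Li}. Theorem~\ref{t4} rests on the fact that analytic functions on $c_0(\Gamma)$ depend on countably many coordinates, which Josefson \cite{Jo} used for the Levi problem.
\end{remark}

\begin{remark}
We do not know whether the countability assumption can be dropped from Theorem~\ref{t2}, nor whether that theorem holds with $k=\omega$ in all separable spaces.
\end{remark}

\section{Proof of Theorem~\ref{t1}}\label{s2}

Fix, for the whole paper, a $C^\infty$ function $\beta:\R\to[0,1]$ such that
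$$\beta=1\mbox{ on }(-\infty,0],\qquad\beta=0\mbox{ on }[1,\infty).$$
Let $E$ be any Banach space and let $E_0\ne\{0\}$ be a closed separable subspace. Choose $\varphi_0\in E^*$ whose restriction to $E_0$ has norm $10$. By a \emph{cylinder} with center $a$ we mean a set
$$Z=\{x\mid Q(x)\le1\},\qquad Q(x)=\sum_{i=0}^m\varphi_i(x-a)^2,$$
where $m\geq 0$ and $\varphi_1,\dots,\varphi_m\in E^*$.

A cylinder is closed and convex. It has real analytic boundary, since $DQ(x)(x-a)=2$ when $Q(x)=1$. As $DQ(x)$ vanishes on $\bigcap_i\ker\varphi_i$, a basis of a complement of this subspace is a finite set containing a transversal vector at each boundary point. Finally, a cylinder contains no ball of $E_0$ of radius $1/5$, because the oscillation of $\varphi_0$ on such a ball is $4$.

\begin{lemma}\label{l1}
If the closed convex sets $K_1,\dots,K_m$ do not contain $a$, some cylinder with center $a$ is disjoint from all of them.
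\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l1}.} By the Hahn--Banach theorem we can choose $\varphi_i$ with $\varphi_i(x-a)\ge2$ for $x\in K_i$. \qed

\medskip
We now pack cylinders more and more tightly, while keeping them locally apart.

\begin{lemma}\label{l2}
Let $C_1,C_2,\dots$ be closed convex sets whose interiors cover $E$. There is a nonempty closed set $M$ with real analytic boundary such that:\\
(a) some countable set contains a transversal vector at each point of $\bd M$;\\
(b) $M$ contains no ball of $E_0$ of radius $1/5$;\\
(c) $d_M(x)<1/n$ for all $n\geq1$ and all $x\in E_0\setminus(C_1\cup\dots\cup C_n)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l2}.} Let $(a_j)$ be a dense sequence in $E_0$, and let $n_j$ be the least $i$ with $a_j\in C_i$. We define sets $Z_j$ by induction, with the convention $d_\emptyset=+\infty$. If $d_{Z_l}(a_j)\le1/n_j$ for some $l<j$, put $Z_j=\emptyset$. Otherwise, Lemma~\ref{l1} gives a cylinder $Z_j$ with center $a_j$ which is disjoint from the closed convex sets
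$$\{x\mid d_{Z_l}(x)\le1/n_j\}\quad(l<j)\qquad\mbox{and}\qquad C_i\quad(i<n_j).$$
Set $M=\bigcup_jZ_j$. It contains $a_1$.

Every $x\in E$ is the center of a ball which lies in some $C_i$ and has radius less than $1/(2i)$. Suppose that this ball meets both $Z_l$ and $Z_j$, where $l<j$. Since $Z_j$ meets $C_i$, we have $n_j\le i$. Hence $Z_j$ contains a point at distance less than $1/i\le1/n_j$ from $Z_l$, contrary to its definition. So every point has a neighborhood meeting at most one $Z_j$.

It follows that $M$ is closed, has real analytic boundary and satisfies (a). It also follows that a connected subset of $M$ lies in a single cylinder, which gives (b).

By construction, $d_M(a_j)\le1/n_j$ for all $j$. A point $x$ as in (c) is a limit of points $a_j$ with $n_j>n$. Therefore $d_M(x)\le1/(n+1)$. \qed

\medskip
We use two choices of the sets $C_i$. For any $E$ and $E_0$, let $M_0$ be the set obtained from the closed balls $C_i=\overline B(0,i)$. When $E$ is separable, let $M_E$ be the set obtained from $E_0=E$ and $C_i=\overline B(q_i,1/5)$, where $(q_i)$ is dense in $E$.

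\begin{lemma}\label{l3}
If $M_0=\{f\le0\}$, where $f:E\to\R$ is uniformly continuous and Fr\'echet differentiable, then $E_0$ has a Fr\'echet differentiable bump.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l3}.} By Lemma~\ref{l2}(b) there is $z\in E_0\setminus M_0$. Put $\varepsilon=f(z)/2>0$, and choose $n$ such that $|f(x)-f(y)|<\varepsilon$ whenever $\|x-y\|<1/n$. By Lemma~\ref{l2}(c), $f(x)<\varepsilon$ for all $x\in E_0$ with $\|x\|>n$. The function $\beta(2-f/\varepsilon)$ vanishes at these points and equals $1$ at $z$. Its restriction to $E_0$ is the required bump. \qed

\begin{lemma}\label{l4}
Let $E$ be separable and $x_0\in E$. Suppose that $M_E=\{f\le0\}$, where $f$ is Fr\'echet differentiable on $E$ and uniformly continuous on $B(x_0,1)$. Then $E$ has a Fr\'echet differentiable bump, which is $C^k$ if $f$ is $C^k$, and Lipschitz if $f$ is Lipschitz on $B(x_0,1)$.
\end{lemma}

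\noindent{\bf Proof of Lemma~\ref{l4}.} Take $z\in B(x_0,1/5)\setminus M_E$ and put $\varepsilon=f(z)/2>0$. Choose $n\ge5$ such that $|f(x)-f(y)|<\varepsilon$ whenever $x,y\in B(x_0,1)$ and $\|x-y\|<1/n$. By Lemma~\ref{l2}(c),
\begin{equation}\label{e1}
f<\varepsilon\quad\mbox{on }B(x_0,4/5)\setminus(C_1\cup\dots\cup C_n).
\end{equation}
Lemma~\ref{l1} gives a cylinder $\{Q\le1\}$ with center $z$ which is disjoint from those $C_i$, $i\le n$, that do not contain $z$. On $B(x_0,4/5)$ define
$$b=\beta(2-f/\varepsilon)\,\beta(Q).$$
Then $b(z)=1$. If $b(x)\ne0$, then $x\in C_i$ for some $i\le n$ by (\ref{e1}), and $z\in C_i$ by the choice of $Q$. Hence $\|x-z\|\le2/5$ and $x\in B(x_0,3/5)$. Extended by zero, $b$ is thus a bump on $E$. It has the stated regularity, since $Q$ is $C^\infty$ and Lipschitz on bounded sets. \qed

\medskip
Assume now that $E$ is not Asplund, and choose $E_0$ with nonseparable dual, taking $E_0=E$ if $E$ is separable. A separable Banach space with a Fr\'echet differentiable bump has a separable dual \cite[Chapter II]{DGZ}. So $E_0$ has no such bump. By Lemma~\ref{l3}, $M_0$ satisfies Theorem~\ref{t1}(b). By Lemma~\ref{l4}, $M_E$ satisfies the stronger assertion made for separable spaces.

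For either set, the signed distance is a Lipschitz representation. A $C^\infty$ representation is provided by Lemma~\ref{l2}(a) and Theorem~\ref{t2}, whose proof does not use Theorem~\ref{t1}. \qed

\section{Proof of Theorem~\ref{t2}}\label{s3}

The implication $(ii)\Rightarrow(i)$ is immediate. For the converse, let $M$ have $C^k$ boundary $S=\bd M$, and let the sequence $(v_n)$ contain a transversal vector at each point of $S$. If $E$ is separable, any dense sequence will do. After rescaling, $\sum_n\|v_n\|\le1$.

Let $\kappa$ be an even $C^\infty$ probability density on $\R$ with support in $(-1,1)$. Equip the compact metrizable space $K=[-1,1]^{\mathbb N}$ with the product $\mu$ of the measures $\kappa(t_n)\,dt_n$. The map $y(t)=\sum_nt_nv_n$ is continuous from $K$ to the closed unit ball of $E$.

Let $\sigma$ be equal to $1$ on $E\setminus M$, to $0$ on $S$, and to $-1$ on the interior of $M$. For $x\in E$ and $r>0$, put
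$$G(x,r)=\int_K\sigma(x+ry(t))\,d\mu(t)\in[-1,1].$$
We define $f=0$ on $S$ and, for $x\notin S$,
\begin{equation}\label{e2}
I(x,s)=\int_0^s\big(1-G(x,r)^2\big)\frac{dr}r,\qquad
f(x)=\sigma(x)\int_0^1\beta(I(x,s))\,ds.
\end{equation}
Roughly, $|f(x)|$ measures the first scale at which the random point $x+ry(t)$ visits both sides of $S$. We prove that $f$ is a $C^k$ representation. Since $f$ does not depend on $k$, we may assume that $k$ is finite.

For an open set $U\subset E$ and a metric space $\Lambda$, let $\mathcal C^j(U,\Lambda)$ be the class of functions $u(x,\lambda)$ whose derivatives in $x$ of orders $0,\dots,j$ exist and are continuous on $U\times\Lambda$. This class is preserved by integration over a compact factor of $\Lambda$ with respect to a finite measure. Indeed, continuity at a point is uniform in the compact parameter, so one may differentiate under the integral. Integrals with a variable upper limit reduce to this case by an affine substitution.

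When an index $n$ is fixed, we write $t=(t_n,t')\in[-1,1]\times K'$, $\mu=\kappa(t_n)dt_n\otimes\mu'$ and $y(t)=t_nv_n+y'(t')$.

\begin{lemma}\label{l5}
Let $v_n$ be transversal at $p\in S$. There are a ball $B$ centered at $p$, a sign $\eta=\pm1$ and a $C^k$ function $g$ on $B+\R v_n$ such that
$$\sigma=\sgn g\ \mbox{ on }B,\qquad g(x+sv_n)=g(x)+\eta s\ \mbox{ for }x\in B+\R v_n,\ s\in\R.$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l5}.} Let $g_0$ be given by Definition~\ref{d1}. Choose $\eta$ so that $v=\eta v_n$ satisfies $Dg_0(p)v>0$. Near $p$, the function $g_0$ increases strictly along $v$, and so $\sigma=\sgn g_0$. Take $\varphi\in E^*$ with $\varphi(v)=1$ and put $\pi(x)=x-\varphi(x)v$. The implicit function theorem gives a $C^k$ function $\Phi$, defined near $\pi(p)$ in $\ker\varphi$, such that $g_0$ has the sign of $g=\varphi-\Phi\circ\pi$ near $p$. \qed

\medskip
The next lemma is the reason why no bump is needed: we use a partition of unity on $K$, not on $E$.

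\begin{lemma}\label{l6}
The function $G$ belongs to $\mathcal C^k(E,(0,\infty))$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l6}.} Fix $(x_0,r_0)$. For each $t\in K$, choose a ball centered at $x_0+r_0y(t)$ on which either $\sigma$ is constant or Lemma~\ref{l5} applies. The preimages of these balls under $x_0+r_0y(\cdot)$ form an open cover of $K$. Basic open subsets of $K$ involve finitely many coordinates, and $K$ is compact. So this cover has a finite subordinate partition of unity made of $C^\infty$ functions of finitely many coordinates.

Let $\psi$ be a member of the partition and $B$ the corresponding ball. It suffices to treat
$$G_\psi(x,r)=\int_K\sigma(x+ry(t))\psi(t)\,d\mu(t).$$
By compactness, for $(x,r)$ near $(x_0,r_0)$ we have $x+ry(t)\in B$ for all $t$ in the support of $\psi$. If $\sigma$ is constant on $B$, then $G_\psi$ is constant near $(x_0,r_0)$.

Otherwise take $n,\eta,g$ from Lemma~\ref{l5}, and let $K'_\psi$ be the projection of the support of $\psi$ on $K'$. This set is compact, and $x+ry'(t')\in B+\R v_n$ for $t'\in K'_\psi$. Integrating first in $t_n$, we get
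$$G_\psi(x,r)=\int_{K'_\psi}\Theta\Big(\frac{g(x+ry'(t'))}r,t'\Big)d\mu'(t'),$$
where
$$\Theta(a,t')=\int_{-1}^1\sgn(a+\eta s)\,\psi(s,t')\kappa(s)\,ds .$$
We have $\partial_a\Theta(a,t')=2\psi(-\eta a,t')\kappa(a)$, understood as $0$ for $|a|\ge1$. Hence $\Theta$ and all its derivatives in $a$ are continuous in $(a,t')$. Since $g$ is $C^k$, the lemma follows. \qed

\begin{lemma}\label{l7}
On $E\setminus S$, the function $f$ is $C^k$ and $\sgn f=\sigma$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l7}.} Let $x_0\notin S$ and choose $\delta\in(0,1)$ such that $\sigma$ is constant on $B(x_0,2\delta)$. For $x\in B(x_0,\delta)$ and $r\le\delta$ we have $G(x,r)^2=1$. Thus
$$f(x)=\sigma(x_0)\left(\delta+\int_\delta^1\beta\Big(\int_\delta^s\big(1-G(x,r)^2\big)\frac{dr}r\Big)ds\right),$$
and Lemma~\ref{l6} applies. \qed

\medskip
Near $S$ we shall write $f=g\Psi$. The factor $\Psi$ is only known to be $C^{k-1}$, and the following class accounts for the missing derivative. Given a $C^k$ function $g$ on an open set $U$, put
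$$\mathcal A(\Lambda)=\{u\in\mathcal C^{k-1}(U,\Lambda)\mid gu\in\mathcal C^k(U,\Lambda)\}.$$
This vector space contains the continuous functions of $\lambda$ and is stable under multiplication by them. Membership is also preserved by continuous changes of parameter and by the integrations described above.

\begin{lemma}\label{l8}
If $u\in\mathcal A(\Lambda)$ and $\theta\in C^\infty(\R)$, then $\theta(u)\in\mathcal A(\Lambda)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l8}.} Clearly $\theta(u)\in\mathcal C^{k-1}(U,\Lambda)$. Put $w=gu$. We claim that $g\theta(u)$ is differentiable in $x$ everywhere, with
\begin{equation}\label{e3}
D(g\theta(u))=\theta(u)Dg+\theta'(u)(Dw-uDg).
\end{equation}
Where $g\ne0$, this follows by differentiating $u=w/g$. Let $g(x)=0$. For any function $h$ continuous at $x$, the product $gh$ is differentiable at $x$ with derivative $h(x)Dg(x)$. Taking $h=u$ and $h=\theta(u)$ proves (\ref{e3}) at $x$. The right-hand side of (\ref{e3}) has jointly continuous derivatives in $x$ up to order $k-1$. Hence $g\theta(u)\in\mathcal C^k(U,\Lambda)$. \qed

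\begin{lemma}\label{l9}
The function $f$ is $C^k$ near every $p\in S$, and $Df(p)\ne0$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l9}.} Take $n,B,\eta,g$ from Lemma~\ref{l5}. Choose $\delta\in(0,1)$ and $L$ such that $B(p,2\delta)\subset B$ and $\|Dg\|\le L$ on $B(p,2\delta)$. Put $\tau_0=1/(L+1)$ and
$$P(a)=\int_{-1}^1\sgn(a+s)\kappa(s)\,ds,\qquad
H_0(\tau)=\int_{K'}P\Big(\frac1\tau+Dg(p)y'\Big)d\mu'.$$
The function $P$ is $C^\infty$, odd, and equal to $1$ on $[1,\infty)$. Since $\mu'$ is symmetric, $H_0(\tau)\to0$ as $\tau\to\infty$. So there is $T>\tau_0$ with
\begin{equation}\label{e4}
\int_{\tau_0}^T\big(1-H_0(\tau)^2\big)\frac{d\tau}\tau>1 .
\end{equation}

Let $U\subset B(p,\delta)$ be an open neighborhood of $p$ on which $T|g|<\delta$. For $x\in U$, $0<\tau\le T$ and $t'\in K'$, define
$$u(x,\tau,t')=\int_0^1Dg\big(x+s\tau g(x)y'\big)y'\,ds,\qquad y'=y'(t').$$
Then $|u|\le L$ and
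\begin{equation}\label{e5}
g(x)\,u(x,\tau,t')=\frac{g(x+\tau g(x)y')-g(x)}\tau .
\end{equation}
These two formulas show that $u\in\mathcal A([\tau_0,T]\times K')$. Now set
$$H(x,\tau)=\int_{K'}P\Big(\frac1\tau+u(x,\tau,t')\Big)d\mu',\qquad
J(x,\tau)=\int_0^\tau\big(1-H(x,s)^2\big)\frac{ds}s .$$
For $\tau\le\tau_0$ we have $H=1$ and $J=0$. By Lemma~\ref{l8}, the functions $H$, $J$ and $\beta(J)$ belong to $\mathcal A([\tau_0,T])$. Therefore
$$\Psi(x)=\int_0^T\beta(J(x,\tau))\,d\tau=\tau_0+\int_{\tau_0}^T\beta(J(x,\tau))\,d\tau$$
is continuous and positive, and $g\Psi$ is $C^k$ on $U$. Since $H(p,\cdot)=H_0$, inequality (\ref{e4}) allows us to shrink $U$ so that $J(\cdot,T)>1$ on $U$.

We claim that $f=g\Psi$ on $U$. Both sides vanish on $S$. Let $x\in U\setminus S$ and $0<\tau\le T$. Using the symmetry of $\mu$, then Lemma~\ref{l5} and (\ref{e5}), and finally the evenness of $\kappa$, we obtain
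\begin{eqnarray*}
G(x,\tau|g(x)|)&=&\int_K\sigma\big(x+\tau g(x)y(t)\big)\,d\mu(t)\\
&=&\int_K\sgn\Big(\tau g(x)\Big(\frac1\tau+u(x,\tau,t')+\eta t_n\Big)\Big)d\mu(t)\\
&=&\sigma(x)H(x,\tau).
\end{eqnarray*}
Hence $I(x,\tau|g(x)|)=J(x,\tau)$. As $I(x,\cdot)$ is nondecreasing, $\beta(I(x,s))=0$ for $s\ge T|g(x)|$. Since $T|g(x)|<1$, the substitution $s=\tau|g(x)|$ in (\ref{e2}) gives $f(x)=g(x)\Psi(x)$, as claimed.

Thus $f$ is $C^k$ on $U$, and $Df(p)=\Psi(p)Dg(p)\ne0$. \qed

\medskip
By Lemmas~\ref{l7} and~\ref{l9}, $f$ is $C^k$ on $E$ and satisfies $(rep)$ and $(nd)$. This proves Theorem~\ref{t2}. \qed

\section{Proof of Theorem~\ref{t3}}

Let $M_E$ be the set of Section~\ref{s2}. The implication $(i)\Rightarrow(ii)$ is trivial, and $(ii)\Rightarrow(iii)$ follows from Lemma~\ref{l4}.

Assume $(iii)$. Let $M$ have $C^k$ boundary, and let $f$ be a $C^k$ representation given by Theorem~\ref{t2}. For each $x\in E$ choose $\delta>0$ such that $f$ and $Df$ are bounded on $B(x,2\delta)$. Translating and dilating the bump, and composing it with a smooth function of one variable, we obtain a Lipschitz $C^k$ function $E\to[0,1]$ which equals $1$ near $x$ and vanishes outside $B(x,\delta)$. By separability there is a sequence $(b_i)$ of these functions such that the interiors of the sets $\{b_i=1\}$ cover $E$.

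The functions $\psi_i=b_i\prod_{j<i}(1-b_j)$ are Lipschitz and form a locally finite $C^k$ partition of unity. Each $\psi_if$ has a bounded derivative, and so is Lipschitz on $E$ with some constant $L_i$. The function
$$\Big(\sum_{i\geq 1}\frac{2^{-i}}{1+L_i}\,\psi_i\Big)f$$
is Lipschitz with constant one. It is the product of $f$ and a positive $C^k$ function, hence a $C^k$ representation of $M$. \qed

\section{Proof of Theorem~\ref{t4}}

We work in $E=c_0(\omega_1)\times\R$ with the maximum norm, which is isometric to $c_0(\omega_1)$. Let $e_\gamma$ denote the unit vectors of $c_0(\omega_1)$. For each infinite countable ordinal $\gamma$, enumerate the ordinals $\alpha\le\gamma$ as $\alpha_1,\alpha_2,\dots$, and put
$$a_\gamma(x)=\sum_{n\ge1}\big(3(x-e_\gamma)(\alpha_n)\big)^{2n},\qquad
M_\gamma=\{(x,t)\in E\mid a_\gamma(x)+\exp t\le1\}.$$
On any ball of radius $1/8$ in the complexification of $c_0(\omega_1)$, the $n$-th term of the series has modulus at most $4^{-n}$ for all large $n$. Hence $a_\gamma$ is real analytic. So $M_\gamma$ is closed with real analytic boundary, and $(0,1)$ is transversal at all its boundary points.

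If $(x,t)\in M_\gamma$, then $|x(\gamma)-1|\le1/3$ and $|x(\alpha)|\le1/3$ for $\alpha<\gamma$. The sets $M_\gamma$ are therefore at mutual distances at least $1/3$. Their union $M$ is closed with real analytic boundary, and $(0,1)$ is transversal at every point of $\bd M$. Moreover $(e_\gamma,0)\in M$ for all infinite $\gamma<\omega_1$, while $(0,0)\notin M$.

If a real analytic $f$ satisfied $(rep)$, then $h=f(\cdot,0)$ would satisfy $h(e_\gamma)\le0<h(0)$ for uncountably many $\gamma$. This is excluded by the following known fact (see \cite{Jo}, and \cite{AG} for the estimate used), which completes the proof.

\begin{lemma}\label{l10}
If $h$ is real analytic on $c_0(\omega_1)$, then $h(e_\gamma)=h(0)$ for all but countably many $\gamma$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l10}.} Let $m\ge1$, let $A=D^mh(0)$, and let $\Gamma\subset\omega_1$ be finite. Take independent uniform random signs $r^i_\gamma$ for $1\le i<m$ and $\gamma\in\Gamma$, and put
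$$r^m_\gamma=r^1_\gamma\cdots r^{m-1}_\gamma\sgn A(e_\gamma,\dots,e_\gamma).$$
Expanding by multilinearity gives
$$\sum_{\gamma\in\Gamma}|A(e_\gamma,\dots,e_\gamma)|
=\mathbb E\,A\Big(\sum_{\gamma\in\Gamma} r^1_\gamma e_\gamma,\dots,\sum_{\gamma\in\Gamma} r^m_\gamma e_\gamma\Big)\le\|A\|.$$
So for all but countably many $\gamma$, every derivative of $s\mapsto h(se_\gamma)$ of order at least one vanishes at $0$. This function is analytic on $\R$, hence constant. \qed

\end{document}
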